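# Online Multicommodity Routing with $m$ Load-Dependent Arcs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Splittable commodities arrive one at a time and must be routed irrevocably through a directed network whose arc prices grow with the load. For affine prices, Harks, Heinz, and Pfetsch proved that greedy routing of $K$ commodities is $\frac{4K^2}{(1+K)^2}$-competitive. The limit $4$ is known to be optimal when instances are unrestricted. We consider arbitrarily many commodities in networks with at most $m$ arcs of nonconstant price. As $m\to\infty$, the optimal competitive ratio for affine prices is
$$4-\frac{16\pi^2+o(1)}{\ln^2 m}.$$
It is attained by a deterministic algorithm that does not know $K$ and that also retains the bound $\frac{4K^2}{(1+K)^2}$ for all $K\ge2$. The matching lower bound holds for randomized algorithms; it uses additional arcs of price zero, which $m$ does not count. The greedy algorithm, in contrast, can have ratio $4-O(m^{-2/3})$. We prove the same formula in $m$ for concave prices, and its analogue for polynomial prices of fixed degree with nonnegative coefficients.

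## 1. Introduction

In the *Online Multicommodity Routing Problem* (OnlineMCRP), demands between pairs of nodes of a known directed network are revealed successively. Each demand may be divided among paths, but its flow must be fixed before the next demand appears. The price of an arc rises with its load, and the goal is to minimize the total payment.

Harks, Heinz, and Pfetsch [10] introduced this model and analyzed the algorithm SEQ, which serves each commodity as cheaply as possible. Their main theorem states that SEQ is $\frac{4K^2}{(1+K)^2}$-competitive for $K$ commodities and affine prices. They were motivated by markets for Internet capacity, where the network is fixed and requests keep arriving. In that situation the guarantee tends to $4$. We ask for the best guarantee in terms of the network, independently of $K$.

For polynomial prices of degree $d$ with nonnegative coefficients, Harks, Heinz, Pfetsch, and Vredeveld [11] proved the tight bound $(d+1)^{d+1}$ for SEQ. Related bounds are due to Farzad, Olver, and Vetta [7] and to Gupta, Krishnaswamy, and Pruhs [9]. Harks and Végh [12] bound the inefficiency of successive selfish routings in terms of the number of rounds.

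Online load balancing on unrelated machines is a second related line of work [2, 6]. Closest to this paper, Borst and Kashaev [4] show that $4$ is the optimal ratio for the fractional sum of squared loads. Their lower bound lets the number of machines grow. Kesselheim, Molinaro, Patton, and Singla [14] obtain $O(\log m)$ ratios for broad classes of norms on $m$ machines, and Li, Li, and Nagarajan [15] treat unsplittable requests with power costs. For affine prices, we know of no earlier guarantee that stays below $4$ uniformly in $K$ on every fixed network.

Our main result determines the optimal ratio up to and including its second-order term. Fix $d>0$, and suppose that every price function satisfies $z\,p(z)\le(d+1)\int_0^z p$. This covers the polynomials above and, for $d=1$, all concave prices. If at most $m$ arcs have nonconstant price, the optimal competitive ratio, deterministic or randomized, is
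$$
(d+1)^{d+1}\left(1-\frac{2\pi^2d(d+1)+o(1)}{\ln^2m}\right)\qquad(m\to\infty)
\tag{1}
$$
(Theorems 3.3 and 4.3). For affine prices, our algorithm DISC also satisfies the bound of [10] for every $K\ge2$ (Theorem 3.5). The new bound is the smaller of the two once $K>(1+o(1))\ln^2m/(2\pi^2)$. A new algorithm is necessary, since SEQ does not achieve (1) (Proposition 4.7).

The lower bound in (1) needs exponentially many auxiliary arcs of price zero. When all nodes and arcs are counted, we determine the distance to $(d+1)^{d+1}$ only up to the exponent of the logarithm (Proposition 4.6). For fractional load balancing there are no auxiliary arcs, and (1) is the optimal ratio on $m$ machines (Corollary 4.4).

DISC runs SEQ on discounted prices. The discount of an arc depends on its accumulated cost relative to the current offline optimum. As in [10], the analysis adds up variational inequalities. Pricing by a differential equation follows Huang and Kim [13], and stage-dependent weights appear in Feng and Niazadeh [8]. The expression (1) also describes finite sections of Hardy's inequality, as studied by Wilf [16] and Ackermans [1] following de Bruijn [5]. That theory suggests the trigonometric functions we use, but we rely on none of its results.

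The main obstacle is that the final optimum, which sets the scale of the discount, is unknown. Restarting at doubled guesses would lose more than the whole gain. We instead reweight the commodities in the analysis so that the discounts become monotone in time.

Section 2 fixes the model and the optimality conditions. Section 3 analyzes DISC, Section 4 proves the lower bounds, and Section 5 lists open questions.

## 2. Problem Description

We are given a directed network $D=(V,A)$ with continuous nondecreasing price functions $p_a:\mathbb R_+\to\mathbb R_+$. Put $P_a(z)=\int_0^zp_a(y)\,dy$. An arc is *load dependent* if $p_a$ is not constant. The integer $m\ge2$ is an upper bound on the number of such arcs.

A sequence $\sigma$ consists of $K$ commodities. Commodity $k$ asks for $\delta_k>0$ units of flow from $s_k$ to a node $t_k$ reachable from $s_k$. Let $\mathcal F_k\subseteq\mathbb R_+^A$ be the convex set of such flows. An online algorithm chooses $f^k\in\mathcal F_k$ knowing only the network, the prices, and the first $k$ commodities. Write
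$$F_a^k=\sum_{i\le k}f_a^i,\qquad v_a^k=P_a(F_a^k).$$
Commodity $k$ pays $v_a^k-v_a^{k-1}$ on arc $a$, so the total cost is $C(f)=\sum_av_a^K$.

Let $Z_k$ be the optimal offline cost of the first $k$ commodities. Then $0=Z_0\le Z_1\le\dots\le Z_K=\mathrm{OPT}(\sigma)$. An algorithm is *$c$-competitive* if its cost is at most $c\cdot\mathrm{OPT}(\sigma)$ for every $\sigma$. For randomized algorithms we use the expected cost against an oblivious adversary.

Throughout, $d>0$ is fixed, $q=d+1$, and constants in $O(\cdot)$ depend only on $d$. Let $\mathcal P_d$ be the class of price functions with
$$z\,p(z)\le q\,P(z)\qquad\text{for all }z\ge0.\tag{2}$$
It contains the polynomials of degree at most $d$ with nonnegative coefficients. The class $\mathcal P_1$ contains all concave price functions.

**Lemma 2.1.** *Let $\hat p_a$, $a\in A$, be nonnegative, continuous, and nondecreasing. The convex program*
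$$\min_{f^k\in\mathcal F_k}\ \sum_a\int_0^{f_a^k}\hat p_a(F_a^{k-1}+z)\,dz\tag{3}$$
*has an optimal solution, and every optimal solution satisfies*
$$\sum_a\hat p_a(F_a^k)\,(f_a^k-x_a^k)\le0\qquad\text{for all }x^k\in\mathcal F_k.\tag{4}$$

*Proof.* Removing cycles does not increase the objective, so it suffices to minimize over the compact set of flows with entries at most $\delta_k$. Inequality (4) is the first-order condition. ∎

SEQ solves (3) with $\hat p_a=p_a$. We also need the following standard form of Young's inequality.

**Lemma 2.2.** *If $p\in\mathcal P_d$, $0<w\le1$, and $x,y\ge0$, then*
$$w\,p(y)\,x\le P(x)+d\,w^{q/d}P(y).$$

*Proof.* Let $r=w^{1/d}$. By (2), $P(z)/z^q$ is nonincreasing. Using this, convexity, and (2) again,
$$r^{-q}P(x)\ge P(x/r)\ge P(y)+p(y)(x/r-y)\ge p(y)\,x/r-d\,P(y).$$
Multiply by $r^q$. ∎

## 3. Competitive Analysis of DISC

Let $L=\max\{\ln m,L_0\}$, where $L_0$ is a sufficiently large constant depending only on $d$. Set
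$$B=2q^q,\qquad \ell=L+3\ln L,\qquad \omega=\frac{\pi-2L^{-1/4}}{\ell}.$$
Define
$$h(s)=-2\omega\tan\big(\omega(s+\ell/2)\big)\qquad(-\ell\le s\le0),$$
and extend $h$ continuously by constants on both sides, including $s=-\infty$. On $(-\ell,0)$ we have
$$-h'=2\omega^2+h^2/2.\tag{5}$$
Thus $h$ is nonincreasing, bounded in absolute value by $\kappa$, and $\varepsilon$-Lipschitz, where
$$\kappa=2\omega\cot(L^{-1/4})=\Theta(L^{-3/4}),\qquad \varepsilon=2\omega^2+\kappa^2/2=\Theta(L^{-3/2}).$$

**Algorithm DISC.** When commodity $k$ arrives, compute $Z_k$ and define
$$w_k(v)=q^{-d}\exp\Big(d\,h\Big(\ln\frac{v}{BZ_k}\Big)\Big).$$
If $Z_k=0$, let $w_k\equiv q^{-d}$ instead. Route the commodity by solving (3) with the prices
$$\hat p_a^k(z)=\max_{0\le y\le z}\ p_a(y)\,w_k\big(P_a(y)\big).$$

These prices are continuous and nondecreasing, so Lemma 2.1 applies. Compared with SEQ, the algorithm is slightly more willing to use arcs that already account for a large share of the cost.

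### 3.1. Price Functions of Bounded Growth

In this subsection all prices lie in $\mathcal P_d$. Let $f$ be the flow of DISC, let $x$ be an optimal offline flow, and put $X_a=\sum_kx_a^k$.

The function $\hat p_a^k$ is nondecreasing and dominates $p_a\cdot(w_k\circ P_a)$. Substituting $v=P_a(z)$ therefore gives
$$\hat p_a^k(F_a^k)\,f_a^k\ge\int_{v_a^{k-1}}^{v_a^k}w_k(v)\,dv.$$
For any multipliers $\lambda_k\ge0$, summing (4) now yields
$$\sum_a\Gamma_a\le\sum_aY_aX_a,\tag{6}$$
where
$$\Gamma_a=\sum_k\lambda_k\int_{v_a^{k-1}}^{v_a^k}w_k(v)\,dv,\qquad Y_a=\max_k\lambda_k\,\hat p_a^k(F_a^k).$$

We first use equal multipliers to obtain a rough bound.

**Lemma 3.1.** *For every $k$, we have $\sum_av_a^k\le BZ_k$.*

*Proof.* Since DISC is online, it suffices to treat $k=K$. Take all multipliers equal to $1$. Every discount lies between $q^{-d}e^{-d\kappa}$ and $q^{-d}e^{d\kappa}\le1$. Hence $\Gamma_a\ge q^{-d}e^{-d\kappa}v_a^K$, and Lemma 2.2 gives
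$$Y_aX_a\le P_a(X_a)+d\,q^{-q}e^{q\kappa}v_a^K.$$
By (6),
$$q^{-q}\big(qe^{-d\kappa}-de^{q\kappa}\big)\,C(f)\le Z_K.$$
The expression in parentheses tends to $1$ as $L\to\infty$, so it is at least $1/2$. ∎

If $Z_K=0$, then DISC pays nothing. From now on let $Z=Z_K>0$, and let $k_0\ge0$ be the largest index with $Z_{k_0}<Z/L^3$. Lemma 3.1 shows that the first $k_0$ commodities are cheap:
$$\sum_av_a^{k_0}\le BZ/L^3.\tag{7}$$
We choose $\lambda_k=0$ for $k\le k_0$. For $k>k_0$ we put
$$\lambda_k=(Z/Z_k)^{d\varepsilon},\qquad W_k=\lambda_kw_k.$$
The multipliers depend on the final optimum, but they occur only in the analysis.

**Lemma 3.2.** *There is a number*
$$c=q^q\Big(1-\frac{2\pi^2dq}{L^2}+O(L^{-9/4}\ln L)\Big),$$
*depending only on $d$ and $L$, such that the following hold for $k>k_0$.*

*(i) $W_k(v)$ is nonincreasing in both $v$ and $k$. Moreover, $W_k=q^{-d}(1+O(\kappa))$ and $1/c\le W_k\le1$.*

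*(ii) For $0\le u\le BZ_k$,*
$$\int_0^uW_k(v)\,dv-d\,u\,W_k(u)^{q/d}\ \ge\ \frac uc-BZe^{-\ell}.$$

*Proof.* Write $W_k(v)=q^{-d}e^{dH}$, where
$$H=h(s)+\tau,\qquad s=\ln\frac v{BZ_k},\qquad \tau=\varepsilon\ln\frac Z{Z_k}.$$
Here $0\le\tau\le3\varepsilon\ln L\le\kappa$, so $|H|\le2\kappa$.

Let $g(H)=qe^{dH}-de^{qH}$. Taylor expansion gives $g(H)=1-dqH^2/2+O(|H|^3)$. For $-\ell<s<0$, equation (5) implies
$$
\begin{aligned}
g(H)+dq\,e^{qH}|h'(s)|
&=1+dq\Big(|h'(s)|-\frac{h(s)^2}2\Big)+O(\kappa^3+\kappa\tau+\kappa\varepsilon)\\
&\ge1+2dq\,\omega^2-C_1L^{-9/4}\ln L
\end{aligned}\tag{8}
$$
for a constant $C_1$. Define $c$ so that the last expression equals $q^q/c$. Since $\omega^2=\pi^2L^{-2}(1+O(L^{-1/4}))$, the number $c$ has the stated form.

(i) Monotonicity in $v$ follows from that of $h$. If $\ln Z_k$ increases by $t$, then $h(s)$ increases by at most $\varepsilon t$, while $\tau$ decreases by exactly $\varepsilon t$. This proves monotonicity in $k$. The bounds follow from $|H|\le2\kappa$, because $1/c\to q^{-q}$ and $q^{-q}<q^{-d}<1$.

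(ii) Put
$$\Psi(u)=\int_0^uW_k(v)\,dv-d\,u\,W_k(u)^{q/d}-\frac uc,\qquad u_0=BZ_ke^{-\ell}.$$
On $[0,u_0]$ the function $W_k$ is constant and $g(H)\ge0$. Thus
$$\Psi(u)=u\big(q^{-q}g(H)-1/c\big)\ge-u_0.$$
On $(u_0,BZ_k)$, differentiation and (8) give
$$\Psi'(u)=q^{-q}\big(g(H)+dq\,e^{qH}|h'(s)|\big)-1/c\ge0.$$
Hence $\Psi\ge-u_0\ge-BZe^{-\ell}$ on the whole interval. ∎

**Theorem 3.3.** *Suppose that all prices lie in $\mathcal P_d$ and at most $m$ arcs are load dependent. For any number of commodities, the competitive ratio of DISC is at most*
$$q^q\Big(1-\frac{2\pi^2dq}{L^2}+O(L^{-9/4}\ln L)\Big),\qquad L=\max\{\ln m,L_0\}.$$

*Proof.* Fix a load-dependent arc $a$. There are $j>k_0$ and $y\le F_a^j$ such that $Y_a=p_a(y)W_j(u)$, where $u=P_a(y)$. Lemma 3.1 gives $u\le v_a^j\le BZ_j$, and Lemma 2.2 gives
$$Y_aX_a\le P_a(X_a)+d\,u\,W_j(u)^{q/d}.\tag{9}$$

To bound $\Gamma_a$, consider a level $v\in(v_a^{k-1},v_a^k)$ with $k>k_0$. If $v\le u$, then $k\le j$, so $W_k(v)\ge W_j(v)$ by Lemma 3.2(i). If $v>u$, we use $W_k(v)\ge1/c$. Both lower bounds are at most $1$, so including the levels below $v_a^{k_0}$ adds at most $v_a^{k_0}$. Consequently,
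$$\Gamma_a\ge\int_0^uW_j(v)\,dv+\frac{v_a^K-u}{c}-v_a^{k_0}.$$
Together with (9) and Lemma 3.2(ii), this yields
$$\Gamma_a-Y_aX_a\ge\frac{v_a^K}c-P_a(X_a)-v_a^{k_0}-BZe^{-\ell}.\tag{10}$$

For an arc of constant price, $W_k\le1$ gives $Y_aX_a\le P_a(X_a)$, and $W_k\ge1/c$ gives $\Gamma_a\ge(v_a^K-v_a^{k_0})/c$. Such an arc therefore satisfies (10) without the last term.

Sum over all arcs, and use (6), (7), and $me^{-\ell}\le L^{-3}$. We obtain
$$C(f)\le c\,(1+2B/L^3)\,Z,$$
which is the asserted bound. ∎

In particular, for $L_0$ large, the ratio is $q^q-\Omega(1/\ln^2m)$ for every $m\ge2$.

### 3.2. Affine Price Functions

Now let $d=1$ and $p_a(z)=2\alpha_az+\beta_a$ with $\alpha_a,\beta_a\ge0$. We show that the discounts do not sacrifice the guarantee of [10] on short sequences. The following lemma applies to both SEQ and DISC.

**Lemma 3.4.** *Let $f$ be a routing of $K\ge2$ commodities, let $0\le k_0<K$, and let $0\le\eta\le1/16$. Suppose that for every arc there are numbers*
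$$\tfrac12+\eta\ge\theta_{a,1}\ge\dots\ge\theta_{a,K}\ge\tfrac12-\eta$$
*such that*
$$\sum_a\theta_{a,k}\,p_a(F_a^k)(f_a^k-x_a^k)\le0\qquad\text{for all }k>k_0,\ x^k\in\mathcal F_k.\tag{11}$$
*Then $\gamma\,C(f)\le\mathrm{OPT}(\sigma)+2\sum_av_a^{k_0}$ for each of the following values:*

*(a) $\gamma=\frac14+\frac3{16}K^{-2/3}-2\eta K^{-1/3}-4\eta^2$;*

*(b) $\gamma=\gamma_K-O(\eta)$, where $\gamma_K>\frac{(1+K)^2}{4K^2}$ depends only on $K$.*

*Proof.* We will choose multipliers $\mu_k>0$ such that $r_{a,k}=\mu_k\theta_{a,k}$ lies in $[\gamma,1]$ and every arc satisfies
$$2\sum_kr_{a,k}F_a^kf_a^k-M_a^2\ge\gamma\,(F_a^K)^2,\qquad M_a=\max_kr_{a,k}F_a^k.\tag{12}$$
To see that this suffices, let $x$ be optimal and sum (11) with weights $\mu_k$. The omitted terms with $k\le k_0$ contribute at most $\sum_ap_a(F_a^{k_0})F_a^{k_0}\le2\sum_av_a^{k_0}$. Thus
$$
\begin{aligned}
\sum_{a,k}r_{a,k}(2\alpha_aF_a^k+\beta_a)f_a^k
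&\le\sum_a(2\alpha_aM_a+\beta_a)X_a+2\sum_av_a^{k_0}\\
&\le\mathrm{OPT}(\sigma)+\sum_a\alpha_aM_a^2+2\sum_av_a^{k_0}.
\end{aligned}
$$
The claim follows from (12) and $r_{a,k}\ge\gamma$.

Fix an arc and abbreviate its quantities by $F_k,f_k,r_k,M$. We use the identity $2F_kf_k=F_k^2-F_{k-1}^2+f_k^2$.

(a) Put $\zeta=K^{-1/3}$ and $\mu_k=1+\zeta^4(K-k)/2$. Then
$$\gamma\le\tfrac12-\eta\le r_k\le1,\qquad |r_k-\tfrac12|\le\tfrac\zeta4+2\eta,\qquad r_k-r_{k+1}\ge(1-2\eta)\tfrac{\zeta^4}4.$$
Let $M=r_jF_j$. Summation by parts up to index $j$ gives
$$2\sum_kr_kF_kf_k\ge r_jF_j^2+(1-2\eta)\sum_{k\le j}\Big(\frac{\zeta^4F_{k-1}^2}4+\frac{f_k^2}2\Big)+\gamma\,(F_K^2-F_j^2).$$
Each term of the sum on the right is at least
$$\frac{\zeta^2}2F_{k-1}f_k+\frac{\zeta^2}4f_k^2=\frac{\zeta^2}4\,(F_k^2-F_{k-1}^2).$$
The sum is therefore at least $\zeta^2F_j^2/4$. Now (12) follows from
$$r_j-r_j^2+(1-2\eta)\frac{\zeta^2}4\ge\frac14-\Big(\frac\zeta4+2\eta\Big)^2+(1-2\eta)\frac{\zeta^2}4\ge\gamma.$$

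(b) Put $r=(1+1/K)/2$, $\mu_1=9r/4$, and $\mu_k=2r$ for $k\ge2$. Then $r_k\le\frac{27}{16}\cdot\frac9{16}<1$. First let $\eta=0$, so that
$$2\sum_kr_kF_kf_k=r\Big(F_K^2+\tfrac54f_1^2+\sum_{k\ge2}f_k^2\Big).$$
If $M=r_1F_1$, then $M^2\le\frac98rf_1^2$, and the left side of (12) is at least $rF_K^2$. Otherwise $M=rF_K$. By Cauchy–Schwarz, the left side is then at least $\big(r-r^2+r/(K-\frac15)\big)F_K^2$. We may thus take
$$\gamma_K=\min\Big\{r,\ r-r^2+\frac r{K-1/5}\Big\}>r^2,$$
where the inequality uses $r<1$ and $r-r^2+r/K=r^2$. For general $\eta$, each $r_k$ changes by $O(\eta)$, and the left side of (12) changes by $O(\eta)F_K^2$. ∎

**Theorem 3.5.** *Suppose that the prices are affine with nonnegative coefficients and at most $m$ arcs are load dependent. On sequences of $K\ge2$ commodities, DISC with $d=1$ has competitive ratio at most*
$$\min\Big\{\frac{4K^2}{(1+K)^2},\ \ 4-\frac{16\pi^2}{L^2}+O(L^{-9/4}\ln L)\Big\}.$$

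*Proof.* The second bound is Theorem 3.3. It implies the first for $K>L^2$, since $4K^2/(1+K)^2\ge4-8/K$. Let $K\le L^2$.

By Lemma 3.2(i), there is $\eta=O(L^{-3/4})$ with $|W_k-\frac12|\le\eta$ for all $k>k_0$. Put $\theta_{a,k}=\frac12+\eta$ if $k\le k_0$ or $p_a(F_a^k)=0$. For each arc, these indices form an initial segment. For the other indices put
$$\theta_{a,k}=\frac{\lambda_k\hat p_a^k(F_a^k)}{p_a(F_a^k)}=\max_{y\le F_a^k}\frac{p_a(y)}{p_a(F_a^k)}\,W_k(P_a(y)).$$
This value lies between $W_k(v_a^k)$ and $\frac12+\eta$.

It is also nonincreasing in $k$. In passing from $k$ to $k+1$, the terms with $y\le F_a^k$ do not increase, and every new term is at most $W_k(v_a^k)\le\theta_{a,k}$. Condition (11) follows from (4). By Lemma 3.4 and (7),
$$\gamma\,C(f)\le(1+2B/L^3)\,Z.$$

For the finitely many $K<30$, part (b) proves the first bound when $L_0$ is large. For $30\le K\le L^2$, we have $\eta=O(L^{-1/12}K^{-1/3})$ and $L^{-3}\le L^{-5/3}K^{-2/3}$. For $L_0$ large, part (a) then gives
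$$\frac{\gamma}{1+2B/L^3}\ge\frac14+\frac16K^{-2/3}\ge\frac{(1+K)^2}{4K^2}.$$
The last step holds because $K^{1/3}\ge3+\frac3{2K}$ for $K\ge30$. ∎

## 4. Lower Bounds

The adversary repeatedly shrinks a random set of usable arcs, as in Azar, Naor, and Rom [3] and Borst and Kashaev [4]. The demands come from the following Hardy-type estimate. We prove it directly, because we need it for general step sizes.

**Lemma 4.1.** *Let $0<\rho<1$ and $N_1>\dots>N_{R+1}>0$ satisfy $N_{k+1}\ge(1-\rho)N_k$ and $\Lambda:=\ln(N_1/N_{R+1})\ge2$. Put $n_k=N_k-N_{k+1}$. There are $\xi_1,\dots,\xi_R>0$ such that, with $G_k=\sum_{i\le k}\xi_in_i/N_i$,*
$$\frac{\sum_kn_kG_k^q}{\sum_kn_k\xi_k^q}\ge q^q\Big(1-q\rho-\frac{2\pi^2dq}{\Lambda^2}-O(\Lambda^{-3}\ln\Lambda)\Big).\tag{13}$$

*Proof.* Normalize $N_1=1$, and let $I_k=[-\ln N_k,-\ln N_{k+1}]$, so that $n_k=\int_{I_k}e^{-s}ds$. Put $\nu=\pi/(\Lambda+1)$ and $S(s)=\sin(\nu s)$. Define $\psi=S^{2/q}$ on $[1,\Lambda]$ and $\psi(s)=s\,\psi(1)$ on $[0,1]$. Let
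$$\chi(s)=\big|(e^{s/q}\psi(s))'\big|,\qquad \xi_k=\frac1{n_k}\int_{I_k}\chi(s)e^{-s}\,ds.$$
Since $\chi>0$ almost everywhere, $\xi_k>0$. Jensen's inequality gives
$$\sum_kn_k\xi_k^q\le\int_0^\Lambda|\psi/q+\psi'|^q\,ds.$$
On $I_i$ we have $e^{-s}/N_i\ge1-\rho$. For $s\in I_k$, it follows that $G_k\ge(1-\rho)\int_0^s\chi\ge(1-\rho)e^{s/q}\psi(s)$. Hence
$$\sum_kn_kG_k^q\ge(1-\rho)^qJ,\qquad J:=\int_1^\Lambda S^2\,ds=\frac{\Lambda+1}2-O(\Lambda^{-2}).$$

It remains to bound the integral of $|\psi/q+\psi'|^q$. The interval $[0,1]$ contributes $O(S(1)^2)=O(\Lambda^{-2})$. On $[1,\Lambda]$ the integrand equals $q^{-q}S^2|1+y|^q$, where $y=2S'/S$ and $|y|\le2\nu\cot\nu\le2$. For such $y$,
$$|1+y|^q\le1+qy+\tfrac12dq\,y^2+O(|y|^3).$$
Using $S(1)=S(\Lambda)$ and $S(s)\ge\frac{2\nu}\pi\min\{s,\Lambda+1-s\}$, we find
$$\int_1^\Lambda S^2y=0,\qquad \int_1^\Lambda S^2y^2\le2\nu^2(\Lambda+1),\qquad \int_1^\Lambda S^2|y|^3\le8\nu^3\int_1^\Lambda\frac1S=O\Big(\frac{\ln\Lambda}{\Lambda^2}\Big).$$
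Therefore
$$\sum_kn_k\xi_k^q\le q^{-q}J\,\big(1+2dq\,\nu^2+O(\Lambda^{-3}\ln\Lambda)\big),$$
and (13) follows. ∎

**Lemma 4.2.** *Let $0<\rho<1$. Let $T\ge1$ and $b=b_1>\dots>b_{j+1}\ge1$ be integers with $b_{i+1}\ge(1-\rho)b_i$ and $\Lambda:=T\ln(b/b_{j+1})\ge2$. There is a network with $b^T$ arcs of price $qz^d$, and all other arcs free, on which every randomized online algorithm has competitive ratio at least the right side of (13). For $T=1$, sequences of $j$ commodities suffice.*

*Proof.* Take a complete $b$-ary tree of depth $T$, directed away from its root, with free arcs. Join each leaf to a common sink by an arc of price $qz^d$. For every inner node $v$ and every set $U$ of at least $b_j$ children of $v$, add a source $s_{v,U}$ with free arcs to the members of $U$.

The adversary deletes subtrees in $T$ phases of $j$ rounds each. Deletion only affects which sources it uses later. Phase $r=0,\dots,T-1$ concerns the surviving nodes at depth $r$. At the start of its $i$th round, each such node $v$ has a set $U$ of $b_i$ surviving children. The adversary releases one commodity from $s_{v,U}$ to the sink for each such $v$. It then deletes $b_i-b_{i+1}$ members of each $U$, chosen uniformly at random, together with their subtrees.

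Number the rounds consecutively by $k=1,\dots,Tj$. The number $N_k$ of leaves surviving at the start of round $k$ is deterministic, and these numbers satisfy the assumptions of Lemma 4.1 with the given $\rho$ and $\Lambda$. Take $\xi_k$ from that lemma. In round $k$, the demand of the commodity for $v$ is $\xi_k$ times the number of leaves below $v$ that the round will delete. This number is deterministic too, and the total demand of the round is $\xi_kn_k$.

Offline, spread each commodity evenly over the leaves below its node $v$ that are deleted in its round. This shows that $\mathrm{OPT}\le\sum_kn_k\xi_k^q$ for every outcome.

An online algorithm must send all flow of round $i$ through leaves that survive at the start of that round. Conditional on the history and on this flow, each such leaf is deleted in round $k\ge i$ with probability $n_k/N_i$. The expected total load of the $n_k$ leaves deleted in round $k$ is therefore
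$$\sum_{i\le k}\xi_in_i\,\frac{n_k}{N_i}=n_kG_k.$$
By Jensen's inequality, the expected online cost is at least $\sum_kn_kG_k^q$. The distribution of sequences does not depend on the algorithm, so some fixed sequence forces at least this expected cost. ∎

**Theorem 4.3.** *For every sufficiently large $m$, there is a network with $m$ arcs of price $qz^d$, and all other arcs free, on which every randomized online algorithm has competitive ratio at least*
$$q^q\Big(1-\frac{2\pi^2dq}{\ln^2m}-O\Big(\frac{\ln\ln m}{\ln^3m}\Big)\Big).$$
*At most $2\ln^4m$ commodities are needed.*

*Proof.* Apply Lemma 4.2 with $T=1$, $b_1=m$, and $\rho=1/\ln^3m$. Put $b_{i+1}=b_i-\lfloor\rho b_i\rfloor$ as long as $b_i\ge1/\rho$. Each step reduces $b_i$ by at least $\rho b_i/2$, so $j\le(2/\rho)\ln m$. The last term is below $1/\rho$, so $\Lambda\ge\ln m-3\ln\ln m$. Substitute these values into (13). ∎

Theorems 3.3 and 4.3 together prove (1). Since $qz^d$ is the only nonzero price in the lower bound, (1) is also the optimal ratio for the subclasses of affine prices, concave prices, and polynomials of degree $d$ with nonnegative coefficients.

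**Corollary 4.4.** *Fix $q>1$. For online fractional load balancing on $m$ unrelated machines, with the sum of the $q$th powers of the loads as objective, the optimal competitive ratio is given by (1) with $d=q-1$.*

*Proof.* The load vectors of the fractional assignments of a job form a compact convex subset of $\mathbb R_+^m$. Lemma 2.1, and hence the proof of Theorem 3.3, applies with this set in place of $\mathcal F_k$. The instance of Theorem 4.3 is a load balancing instance whose machines are the leaves. ∎

The next corollary combines the two parameters.

**Corollary 4.5.** *For affine prices, at most $K\ge2$ commodities, and at most $m\ge2$ load-dependent arcs, the optimal competitive ratio is*
$$4-\Theta\big(K^{-2/3}+\ln^{-2}m\big).$$
*The upper bound does not require knowledge of $K$.*

*Proof.* Lemma 3.4(a) with $\eta=k_0=0$ shows that SEQ is $4/(1+\frac34K^{-2/3})$-competitive. Simulate SEQ and DISC separately and output the average of their flows. The cost is convex, so the resulting ratio is at most the average of the two ratios. This proves the upper bound.

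For the lower bound, let $m'=\min\{m,\lfloor\exp((K/2)^{1/3})\rfloor\}$. If $m'$ is bounded by a constant, the trivial lower bound $1$ suffices. Otherwise repeat the proof of Theorem 4.3 with $m'$ arcs and $\rho=1/\ln^2m'$. This uses at most $2\ln^3m'\le K$ commodities and forces the ratio $4-O(1/\ln^2m')$. ∎

Deeper trees reduce the number of free arcs, at the expense of a weaker bound.

**Proposition 4.6.** *For prices in $\mathcal P_d$ and networks with at most $n$ nodes and arcs in total, the optimal competitive ratio lies between*
$$q^q-O\Big(\Big(\frac{\ln\ln n}{\ln n}\Big)^{4/3}\Big)\qquad\text{and}\qquad q^q-\Omega\Big(\frac1{\ln^2n}\Big).$$

*Proof.* The upper bound is Theorem 3.3. For the lower bound, take a large integer $r$ and apply Lemma 4.2 with $b=r^4$, $T=j=r^3$, and $b_i=b-i+1$. We may use $\rho=2/r^4$, and $\Lambda\ge Tj/b=r^2$. The ratio is thus at least $q^q-O(r^{-4})$.

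Each inner node has at most $b^j$ sources, so the network has size $O(b^{T+j+1})=\exp(O(r^3\ln r))$. Choose the largest $r$ for which this size is at most $n$. ∎

Finally, we show that SEQ cannot replace DISC, even on networks of size $O(m)$.

**Proposition 4.7.** *There are networks with $m+1$ nodes, $2m-1$ arcs, and $m$ load-dependent arcs, with prices proportional to $z^d$, on which SEQ has competitive ratio at least $q^q-O(m^{-2/3})$.*

*Proof.* Let $m$ be large. Apply Lemma 4.1 with $\rho=m^{-2/3}$, $R=m-1$, and $N_k=(1-\rho)^{k-1}$. Then $\Lambda\ge(m-1)\rho$, so the right side of (13) is $q^q-O(m^{-2/3})$. Also put $n_m=N_m$.

Take a free directed path $u_1,\dots,u_m$, and join each $u_i$ to a sink by an arc of price $q(z/n_i)^d$. For $k<m$, commodity $k$ starts at $u_k$ and has demand $\xi_kn_k$. Routing every commodity directly to the sink costs $\sum_{k<m}n_k\xi_k^q$.

By induction, the priced arcs with $i\ge k$ have equal prices when commodity $k$ arrives. By strict convexity, SEQ splits the commodity among them in proportion to $n_i$, which keeps their prices equal. For $k<m$, the $k$th priced arc therefore ends with load $n_kG_k$. Hence SEQ pays at least $\sum_{k<m}n_kG_k^q$. ∎

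## 5. Final Comments and Future Research

The constant $16\pi^2$ is asymptotic. We have not estimated $L_0$, so our bounds give no useful numerical value for moderate $m$. It would be interesting to find the optimal ratio for small $m$, and the next term of (1). DISC also solves an offline problem at every arrival, which a practical implementation would want to avoid.

The main open question concerns the total size $n$ of the network. Proposition 4.6 leaves the exponent of $\ln n$ between $4/3$ and $2$. A network of size $n$ offers at most $n^2$ pairs of terminals, and an algorithm might be able to exploit this restriction on future commodities.

## References

[1] S. T. M. Ackermans, *An Asymptotic Method in the Theory of Series*, Ph.D. thesis, Eindhoven, 1964.

[2] B. Awerbuch, Y. Azar, E. F. Grove, M.-Y. Kao, P. Krishnan, and J. S. Vitter, *Load balancing in the $L_p$ norm*, in Proc. FOCS 1995, pp. 383–391.

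[3] Y. Azar, J. Naor, and R. Rom, *The competitiveness of on-line assignments*, J. Algorithms, 18 (1995), pp. 221–237.

[4] S. Borst and D. Kashaev, *Improved online load balancing in the two-norm*, arXiv:2511.03345, 2025.

[5] N. G. de Bruijn, *Carleman's inequality for finite series*, Indag. Math., 25 (1963), pp. 505–514.

[6] I. Caragiannis, *Better bounds for online load balancing on unrelated machines*, in Proc. SODA 2008, pp. 972–981.

[7] B. Farzad, N. Olver, and A. Vetta, *A priority-based model of routing*, Chicago J. Theoret. Comput. Sci., 2008.

[8] Y. Feng and R. Niazadeh, *Batching and optimal multi-stage bipartite allocations*, in Proc. ITCS 2021.

[9] A. Gupta, R. Krishnaswamy, and K. Pruhs, *Online primal-dual for non-linear optimization with applications to speed scaling*, in Proc. WAOA 2012, pp. 173–186.

[10] T. Harks, S. Heinz, and M. E. Pfetsch, *Competitive online multicommodity routing*, ZIB-Report 07-16, 2007; Theory Comput. Syst., 45 (2009), pp. 533–554.

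[11] T. Harks, S. Heinz, M. E. Pfetsch, and T. Vredeveld, *Online multicommodity routing with time windows*, ZIB-Report 07-22, 2007.

[12] T. Harks and L. A. Végh, *Nonadaptive selfish routing with online demands*, in Proc. CAAN 2007.

[13] Z. Huang and A. Kim, *Welfare maximization with production costs: A primal dual approach*, Games Econ. Behav., 118 (2019), pp. 648–667.

[14] T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, *Online algorithms via minimax and posterior matching*, arXiv:2608.01616, 2026.

[15] K. Li, Y. Li, and V. Nagarajan, *Tight analysis for online generalized network design with power functions*, arXiv:2611.30912, 2026.

[16] H. S. Wilf, *Finite Sections of Some Classical Inequalities*, Springer, 1970.
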